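# The Order Matters: Worst-Case Mixing Depth and Barren Plateaus for Periodic Ansätze Built from a Lie Algebra Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lie-algebraic gradient variance formula of Fontana et al. assumes that the circuit is a 2-design. Their mixing theorem supports this assumption when gates are drawn at random from an orthogonal basis of the dynamical Lie algebra (DLA). A periodic ansatz, however, repeats its gates in a fixed order. We determine the worst-case cost of fixing the order, for periodic gates with independent uniform angles. For any orthogonal basis of a DLA of dimension $d$, every order gives an $\epsilon$-approximate $t$-design in operator norm, for all $t$, after $(2/\pi^2)\,d\ln(e/\epsilon)+1$ layers. An explicit basis of $\mathfrak{su}(2^n)$ matches this rate asymptotically within a factor $32/9$. It needs $\Omega(d^2\log(1/\epsilon))$ gates to form a 2-design, where random order needs $O(\log(1/\epsilon))$. For simple DLAs containing the observable, the worst-case depth at which the variance formula becomes accurate is $\Theta(d\log d)$ layers. At smaller depths it can fail in both directions. One orthogonal basis of $\mathfrak{su}(2^n)$ keeps a gradient of constant variance in every layer up to depth $\Omega(4^n)$. The all-to-all quantum compound ansatz in lexicographic order, started from a half-filled basis state, has only superpolynomially small gradients of a two-site observable for $o(n/\log n)$ layers.

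## I. Introduction

The dynamical Lie algebra (DLA) is a standard tool for deciding whether a variational quantum circuit has a barren plateau (BP). Following a conjecture of Larocca et al. [3], Fontana et al. [1] and Ragone et al. [2] computed the variances of the gradient and of the cost for observables in the DLA. For a simple DLA and suitably normalized operators, an exponential dimension gives a BP. A polynomial dimension avoids one if the state overlaps the algebra sufficiently.

These formulas require the circuit to be a 2-design for its dynamical group. To motivate this hypothesis, Ref. [1] extends an argument of Haah, Liu and Tan [4] and proves rapid mixing when each gate is generated by a random element of an orthogonal basis of the DLA. The rate is governed by a spectral quantity called the stable Killing rank. For randomly chosen Pauli rotations, the gap has since been shown to be constant for all moments and has been computed exactly [5, 6].

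The circuits for which Ref. [1] develops its theory are periodic: every layer applies the same generators in the same order, and only the angles are random. A layer containing the whole basis might be expected to mix at least as well as the same number of randomly chosen gates.

We show that it can be slower by a factor of order $d^2$, where $d$ is the dimension of the DLA, even when the stable Killing rank is of maximal order. We prove an upper bound for all orders and construct bases that attain it up to a constant. We then find the worst-case mixing depth of the quantum compound ansatz, the main example of Ref. [1], and show that the ordinary lexicographic order attains it. In both settings, the conclusion about BPs can be reversed for most of the time before mixing. Shuffling the order once removes the effect in these examples.

## II. Results

### A. General Framework

Let $\mathfrak g\subseteq\mathfrak u(V)$ be a DLA of dimension $d\ge3$.

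**Definition II.1 (Complete ansatz).** Let $H_1,\dots,H_d$ be an ordered basis of $\mathfrak g$ such that each gate $e^{-\theta H_k}$ is periodic in $\theta$. The associated *complete ansatz* has $L$ layers. Layer $l$ applies $e^{-\theta_{(l,k)}H_k}$ for $k=1,\dots,d$, in this order. All angles are independent and uniform over a period.

The *condition number* $\kappa$ is that of the Frobenius Gram matrix of the normalized generators. The ansatz is *orthogonal* if $\kappa=1$.

Averaging gate $k$ on $(V\otimes\bar V)^{\otimes t}$ gives the orthogonal projector $P_k$ onto the kernel of $H_k$ in that representation. The moment operator of a layer is therefore $T=P_d\cdots P_1$. The Haar moment operator $T_*$ projects onto the vectors annihilated by $\mathfrak g$. As in Ref. [1], the ansatz is an $\epsilon$-approximate $t$-design if

$$\epsilon_t(L):=\|T^L-T_*\|_{\rm op}\le\epsilon .$$

Note that $\epsilon_t(L)\ge\epsilon_1(L)$.

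The cost is $f=\mathrm{Tr}(OU\rho U^\dagger)$. The ansatz is a Lie algebra supported ansatz (LASA) if $\mathrm iO\in\mathfrak g$. For a LASA with simple $\mathfrak g$, Ref. [1] shows that a gate with generator $H$, placed between two independent exact 2-designs, has gradient variance

$$\mathrm{GradVar}=\frac{\|H\|_{\rm K}^2\,\|O\|_{\rm F}^2\,\|\rho_{\mathfrak g}\|_{\rm F}^2}{d^2}.\tag{1}$$

Here $\|H\|_{\rm K}=\|\mathrm{ad}_H\|_{\rm F}$ is the Killing norm and $\rho_{\mathfrak g}$ is the projection of $\rho$ onto $\mathrm i\mathfrak g$. We reserve $\mathrm{Var}[\partial_{(l,k)}f]$ for the variance in the actual circuit.

The minimum stable Killing rank of the basis is

$$r_{\rm K}=\min_k\ \|H_k\|_{\rm K}^2\big/\|\mathrm{ad}_{H_k}\|_{\rm op}^2 .$$

For simple $\mathfrak g$, an orthogonal basis and independently chosen generators, the mixing bound of Ref. [1] for a 2-design is $O\big((d/r_{\rm K})\log(1/\epsilon)\big)$ *gates*. One layer of a complete ansatz contains $d$ gates.

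### B. Mixing in an Arbitrary Order

Our first result needs no information about the order, the representation or the spectra of the generators.

**Theorem II.2 (Any order).** *For every orthogonal complete ansatz and all $t,L\ge1$,*

$$\epsilon_t(L)\le e\,\cos^{Ld-1}(\pi/d).\tag{2}$$

*In particular, $L\ge(2/\pi^2)\,d\ln(e/\epsilon)+1$ layers give an $\epsilon$-approximate $t$-design. For a complete ansatz with condition number $\kappa$,*

$$\epsilon_t(L)\le\Big(1-\frac1{\kappa d}\Big)^{L/2}.\tag{3}$$

This gives a depth at which Eq. (1) applies to the periodic circuit itself.

**Corollary II.3 (Validity of the variance formula).** *Consider an orthogonal complete LASA with simple DLA, and let $0<\eta<1$. If a gate has at least $(2/\pi^2)\,d\ln(2ed^2/\eta)+1$ full layers on each side, then*

$$\big|\mathrm{Var}[\partial_{(l,k)}f]-\mathrm{GradVar}\big|\le\eta\,\mathrm{GradVar}.$$

### C. Matching Lower Bounds

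The next two theorems show that these depths are optimal up to constants. All of their generators have the spectrum of a Pauli string, so $r_{\rm K}=(d+1)/2$. For the orthogonal bases among them, random order gives an $\epsilon$-approximate 2-design in $O(\log(1/\epsilon))$ gates.

**Theorem II.4 (Slow mixing).** *Let $n\ge2$ and $\kappa\ge1$. There is an ordered basis of $\mathfrak{su}(2^n)$ with condition number $\kappa$, consisting of Pauli strings conjugated by unitaries on the first qubit, such that for all $t$ and $L$*

$$\epsilon_t(L)\ge\Big(1-\frac{2}{\kappa+2}\big(1-\cos\tfrac{2\pi}{m}\big)\Big)^{mL},\qquad m=\tfrac34(d+1).\tag{4}$$

*Hence, as $n\to\infty$, an $\epsilon$-approximate design requires*

$$L\ge(1-o(1))\,\frac{3(\kappa+2)}{16\pi^2}\,d\ln(1/\epsilon).$$

For $\kappa=1$ the coefficient is $9/(16\pi^2)$, against $2/\pi^2$ in Theorem II.2. The slow mode lies in the adjoint representation, so Eq. (4) holds in every faithful representation of the algebra. This includes the compound representation on $2^n$ qubits, where the DLA has polynomial dimension.

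With two distinguished qubits, the slow mode can carry a gradient.

**Theorem II.5 (Large gradients at exponential depth).** *There is an absolute constant $C$ with the following property. For each $n\ge5$, the algebra $\mathfrak{su}(2^n)$ has an ordered orthogonal basis of Pauli strings conjugated by unitaries on the first two qubits, with $H_1=\mathrm i\sigma_1^x$, such that for $\rho=|0^n\rangle\langle0^n|$ and $O=\sigma_1^z$,*

$$\mathrm{Var}[\partial_{(l,1)}f]\ge2e^{-CL/d}\qquad\text{for all }1\le l\le L.$$

For this parameter, Eq. (1) gives $\mathrm{GradVar}\le2^{1-n}$. The actual variance stays above $1$ for $\Omega(4^n)$ layers, which is $\Omega(16^n)$ gates. It exceeds Eq. (1) by a factor $2^{n/2}$ for $\Omega(d\log d)$ layers. Thus the logarithm in Corollary II.3 is also necessary.

### D. Interpretation of Results

Averaging over an angle acts like a measurement whose outcome is discarded. If consecutive generators have nearby conserved quantities, these measurements carry one conserved quantity into the next with little loss. This is Zeno dragging [11]. Along a path of bounded length divided into $d$ steps, each step loses $O(d^{-2})$ and a layer loses $O(1/d)$.

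Orthogonality does not prevent this. In our examples, consecutive generators are orthogonal because of their action on the last qubits, while their action on the first one or two qubits changes slowly. Orthogonality does force the dragged vector to travel a constant distance per layer, and this gives Theorem II.2.

When $r_{\rm K}\gg\log d$, slow orders are rare.

**Theorem II.6 (One shuffle).** *Consider an orthogonal complete LASA with simple DLA. Choose the order uniformly at random once and use it in every layer. There is a random variable $\eta$, depending only on the order, with $\mathbb E\,\eta\le3d^3e^{-r_{\rm K}/512}$, such that*

$$\big|\mathrm{Var}[\partial_{(l,k)}f]-\mathrm{GradVar}\big|\le\eta\,\mathrm{GradVar}$$

*for every gate outside the first and last layers. The variance is over the angles, with the order held fixed.*

### E. Mixing and Barren Plateaus for the Quantum Compound Ansatz

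The preceding bases were designed to be slow. The same mechanism occurs for a standard basis in a standard order.

In the compound ansatz, $\mathfrak{su}(n)$ acts on $n$ qubits through $\bigoplus_k\wedge^k\mathbb C^n$. Let $X^{(ij)},Y^{(ij)},Z^{(ij)}$ be the Pauli matrices on coordinates $i<j$ of $\mathbb C^n$. The orthogonal basis of Ref. [1] consists of

- the *Givens generators* $-\frac{\mathrm i}2X^{(ij)}$ and $-\frac{\mathrm i}2Y^{(ij)}$, for $i<j$;
- the *diagonal generators* $-\frac{\mathrm i}2\sum_{i<j}Z^{(ij)}$, for each fixed $j=2,\dots,n$.

It has $r_{\rm K}=n$. The *lexicographic order* runs through the pairs $(1,2),(1,3),\dots,(1,n),(2,3),\dots,(n-1,n)$, applies both Givens generators of each pair, and ends with the diagonal generators.

**Theorem II.7 (Compound mixing depth).** *There is an absolute constant $c_0>0$ such that, for $n\ge3$, every order of this basis satisfies $\epsilon_t(L)\le e^{-c_0L/n}$ for all $t$ and $L$. The lexicographic order satisfies*

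$$\epsilon_t(L)\ge\cos^{nL}(\pi/n).$$

The worst order therefore needs $\Theta(n^3\log(1/\epsilon))$ gates for a 2-design, against $O(n\log(1/\epsilon))$ in random order. The delay has a direct effect on training.

**Theorem II.8 (A plateau with polynomial DLA).** *Let $n\ge4$ be even. Take the lexicographic compound ansatz with initial state $|1^{n/2}0^{n/2}\rangle$ and observable $O=(\sigma_1^z-\sigma_2^z)/4$. Then every parameter satisfies*

$$\mathrm{Var}[\partial_{(l,k)}f]\le n^2e^{-n/(8L)}.$$

For this state and observable, Ref. [1] finds $\mathrm{GradVar}=n^2/(8(n^2-1)^2)$ for a Givens generator. Every layer couples every pair of qubits. Nevertheless, the circuit has a BP for any constant number of layers, and its gradient variances are superpolynomially small for $L=o(n/\log n)$. By Theorem II.7 and Lemma IV.1 below, $O(n\log n)$ layers on each side restore Eq. (1) in every order. After one shuffle, a single layer on each side suffices with high probability.

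The lower bound of Theorem II.7 has an analogue for the other root systems.

**Proposition II.9.** *Let $\mathfrak g$ be compact and simple, with rank at least two and Coxeter number $h$. Take the basis consisting of $\mathrm i(E_\alpha+E_{-\alpha})$ and $E_\alpha-E_{-\alpha}$ for positive roots $\alpha$, together with an orthogonal periodic basis of the Cartan subalgebra. Some order of this basis satisfies $\epsilon_t(L)\ge\cos^{hL}(\pi/h)$ for all $t$ and $L$.*

### F. Comparison with Previous Approaches

Ragone et al. [2] bound the design depth in terms of the moment operator of one layer. Xie, Szpankowski and Grama [10] prove convergence for periodic circuits built from a spanning set.

The detectability lemma [7], or the scan comparison of Gaitonde and Mossel [8], converts a random-order gap $\Delta$ into a per-layer gap of order $\Delta/d$. Combined with Ref. [1], this gives $O\big(t\,d^2r_{\rm K}^{-1}\log(1/\epsilon)\big)$ layers for $t<\sqrt d/2$. Already for $t=2$, the prefactor can be of order $d^{3/2}$. Theorem II.2 reduces it to order $d$ for all $t$. The use of the Casimir operator comes from Refs. [1, 4]. Our proof applies it along the whole trajectory of a vector, rather than to a single step.

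Polynomial separations between scan orders are known for specially constructed Gibbs samplers [9]. Recht and Ré [12] used slowly rotating lines in a plane to show that ordered products of projectors can be large. Theorems II.4 and II.5 realize this geometry within an exactly orthogonal Lie algebra basis with Pauli spectra.

For the compound ansatz, the closest precedents are the banded unitaries produced by uniformly initialized nearest-neighbor optical meshes [13] and the related random pipe dreams [14]. Sepehri [15] studies sweeps of adjacent rotations with a fresh random permutation between sweeps. Our upper bound for all orders adapts the proof in Ref. [7] and uses the spectral gap of Kac's walk [16].

## III. Discussion

Our results leave the theorems of Ref. [1] intact and show how far they extend to periodic circuits. For orthogonal bases, a polynomial DLA still implies polynomial mixing depth in every order. The speedup from a large stable Killing rank, however, can be lost entirely. The algebra, the state, the observable and even the full set of gates do not determine whether a deep circuit has a BP.

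Theorem II.5 is an obstruction to general theorems, not a practical ansatz. Its layers are exponentially long, and we prove a large variance for only one parameter per layer. Theorem II.8 concerns a polynomial-size circuit in the order produced by two nested loops. In that setting, shuffling the gate list once is a simple remedy.

We have not closed the factor $32/9$, and for the lexicographic compound ansatz we locate the onset of Eq. (1) only between orders $n/\log n$ and $n\log n$. We also do not know whether the unrotated Pauli basis of $\mathfrak{su}(2^n)$ has a slow order.

## IV. Methods

### A. Projectors and the Casimir Operator

The operator $T^L-T_*$ vanishes on trivial subrepresentations and equals $T^L$ on all others. For upper bounds we may therefore work in a nontrivial irreducible unitary representation.

Let $X_k$ be the Hermitian operator representing $\mathrm iH_k$, after normalizing $H_k$, and put $Q_k=1-P_k$. For an orthogonal basis, Schur's lemma gives

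$$\sum_kX_k^2=c\,\mathbb 1,\qquad c>0.\tag{5}$$

Given $v_0$, write $v_k=P_kv_{k-1}$ and $\delta_k=v_{k-1}-v_k$. By Pythagoras,

$$\sum_{k=1}^d\|\delta_k\|^2=\|v_0\|^2-\|Tv_0\|^2.\tag{6}$$

For a Hermitian involution $G$ and a uniform angle,

$$\mathbb E_\theta\,e^{\mathrm i\theta G}Ae^{-\mathrm i\theta G}=\tfrac12(A+GAG).\tag{7}$$

Every partial derivative of $f$ has mean zero by periodicity, so its variance is its second moment.

**Lemma IV.1.** *Consider a complete LASA with simple DLA. Suppose a gate has at least $L_0$ full layers on each side, and $T^{L_0}-T_*$ has norm at most $\epsilon$ on $\mathfrak g\otimes\mathfrak g$. Then*

$$\big|\mathrm{Var}[\partial f]-\mathrm{GradVar}\big|\le2d^2\epsilon\,\mathrm{GradVar}.$$

*Proof.* Absorb the differentiated gate into either side. The two sides are independent, so

$$\mathrm{Var}[\partial f]=\big\langle\rho_{\mathfrak g}^{\otimes2},\ T_-(\mathrm{ad}_H\otimes\mathrm{ad}_H)\,T_+\,O^{\otimes2}\big\rangle,$$

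where $T_\pm$ are their Heisenberg moment operators. Each is a product of the $P_k$ that contains $(T^\dagger)^{L_0}$. Hence $\|T_\pm\|\le1$ and $\|T_\pm-T_*\|\le\epsilon$.

Replacing both by $T_*$ gives Eq. (1). The error is at most $2\epsilon\|\mathrm{ad}_H\|_{\rm op}^2\|O\|_{\rm F}^2\|\rho_{\mathfrak g}\|_{\rm F}^2$, and $\|\mathrm{ad}_H\|_{\rm op}\le\|H\|_{\rm K}$. ∎

Corollary II.3 follows from this lemma and Theorem II.2 with $\epsilon=\eta/(2d^2)$.

### B. Proof of Theorem II.2

Let $\|v_0\|=1$ and continue the sequence $v_j$ through all $m=Ld$ gates. We may assume $v_m\ne0$. For $1\le j\le m$, define

$$u_j=v_j/\|v_j\|,\qquad x_k(j)=\|X_ku_j\|/\sqrt c .$$

Equation (5) gives $\sum_kx_k(j)^2=1$. Since $v_{j+1}$ is an orthogonal projection of $v_j$,

$$\frac{\|v_{j+1}\|}{\|v_j\|}=\langle u_{j+1},u_j\rangle=\frac1c\sum_k\langle X_ku_{j+1},X_ku_j\rangle\le\sum_kx_k(j)\,x_k(j+1).\tag{8}$$

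We have $x_k(j)=0$ whenever $j\equiv k\pmod d$. These zeros cut the sequence $x_k(1),\dots,x_k(m)$ into runs of length at most $d-1$. The adjacency matrix of a path on $p$ vertices has largest eigenvalue $2\cos(\pi/(p+1))$. Applying this to each run gives

$$\sum_{j=1}^{m-1}x_k(j)\,x_k(j+1)\le\cos(\pi/d)\sum_{j=1}^mx_k(j)^2 .$$

Summing over $k$, the $m-1$ ratios in Eq. (8) add up to at most $m\cos(\pi/d)$. Since $\|v_1\|\le1$, the arithmetic–geometric mean inequality yields

$$\|v_m\|\le\Big(\frac{m\cos(\pi/d)}{m-1}\Big)^{m-1}\le e\cos^{m-1}(\pi/d).$$

This proves Eq. (2). The stated depth follows from $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$.

For Eq. (3), let the Gram matrix have spectrum in $[a,\kappa a]$, and let $c$ be the Casimir eigenvalue for an orthonormal basis. The symmetric tensor $\sum_kH_k\otimes H_k$ of normalized generators has the same eigenvalues as the Gram matrix. Diagonalizing it shows that

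$$ac\,\|u\|^2\le\sum_k\|X_ku\|^2\le\kappa ac\,\|u\|^2\quad\text{for all }u.$$

Since $X_kv_k=0$, we have $X_kv_0=\sum_{j\le k}X_k\delta_j$. Minkowski's inequality, Cauchy–Schwarz and Eq. (6) give

$$\sqrt{ac}\le\sum_{j}\Big(\sum_{k\ge j}\|X_k\delta_j\|^2\Big)^{1/2}\le\sqrt{\kappa ac}\sum_j\|\delta_j\|\le\sqrt{\kappa ac\,d\,(1-\|Tv_0\|^2)} .$$

Thus $\|Tv_0\|^2\le1-1/(\kappa d)$. ∎

### C. Proof of Theorem II.4

We list Hermitian involutions $G$; the generators are $\mathrm iG$. Let $B_0,\dots,B_{M-1}$ be all Pauli strings on qubits $2,\dots,n$, including the identity. Then $M=4^{n-1}$ and $m=3M$. Choose $\varphi$ with $\sin^2\varphi=2/(\kappa+2)$, and set

$$\mathbf n_j=\big(\sin\varphi\cos\tfrac{2\pi j}m,\ \sin\varphi\sin\tfrac{2\pi j}m,\ \cos\varphi\big).$$

A layer first uses the $M-1$ operators $\mathbb 1\otimes B$ with $B\ne\mathbb 1$, and then

$$G_j=(\mathbf n_j\cdot\boldsymbol\sigma)\otimes B_{j\bmod M},\qquad j=1,\dots,m.$$

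There are $4M-1=d$ operators in total. Their Gram matrix is diagonal except within the triples $G_j,G_{j+M},G_{j+2M}$. Within a triple, the normalized inner products equal $\cos^2\varphi-\frac12\sin^2\varphi$. The eigenvalues of that block are therefore $3\kappa/(\kappa+2)$ and, twice, $3/(\kappa+2)$. The value $1$ lies between them, so we have a basis with condition number $\kappa$.

Now apply Eq. (7) to $(\mathbf a\cdot\boldsymbol\sigma)\otimes\mathbb 1$. The gates generated by $\mathbb 1\otimes B$ fix it. The average over $G_j$ replaces $\mathbf a$ by $(\mathbf a\cdot\mathbf n_j)\mathbf n_j$. Since $\mathbf n_m=\mathbf n_0$, the traceless operator $(\mathbf n_0\cdot\boldsymbol\sigma)\otimes\mathbb 1$ is an eigenvector of $T$ with eigenvalue

$$\prod_{j=1}^m\mathbf n_{j-1}\cdot\mathbf n_j=\Big(1-\sin^2\varphi\,\big(1-\cos\tfrac{2\pi}m\big)\Big)^m .$$

It is annihilated by $T_*$, which proves Eq. (4). The negative logarithm of the eigenvalue is $(1+o(1))\,4\pi^2/((\kappa+2)m)$, which gives the depth bound. ∎

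### D. Proof of Theorem II.5

**The basis.** List the nonidentity two-qubit Pauli strings as $S_1,\dots,S_{15}$:

$$IZ,\ IX,\ IY,\ XX,\ XY,\ XZ,\ YZ,\ YX,\ YY,\ ZY,\ ZX,\ ZZ,\ XI,\ YI,\ ZI.$$

Consecutive entries anticommute. For $1\le j\le14$ and $0\le s\le\pi/2$, put

$$J_j=S_{j+1}S_j,\qquad R_j(s)=e^{sJ_j/2},\qquad S_{ij}(s)=R_j(s)S_iR_j(s)^\dagger .$$

Then $J_j^2=-\mathbb 1$, the operator $R_j(s)$ is unitary, and $R_j(\pi/2)$ is Clifford. Also $S_{jj}(s)=\cos s\,S_j+\sin s\,S_{j+1}$.

There are $M=4^{n-2}\ge64$ Pauli strings on the remaining qubits. Let $q=\lfloor(M-16)/14\rfloor$, so that $q\ge3$ and $q+1\ge M/20$. Choose distinct nonidentity strings $B_{jp}$ for $1\le j\le14$ and $1\le p\le q$. Call the other strings *plain*. There are at least 16 plain strings, including the identity. With $s_p=\pi p/(2(q+1))$, the basis consists of $\mathrm i$ times

- $\mathbb 1\otimes B$, for $B\ne\mathbb 1$;
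- $S_i\otimes B$, for all $i$ and all plain $B$;
- $S_{ij}(s_p)\otimes B_{jp}$, for all $i,j,p$.

For each fixed $B$, the first tensor factors are Pauli strings conjugated by a common unitary. The basis is therefore orthogonal.

**The order.** Form a tree with vertices $1,\dots,15$, rooted at vertex 1. To vertex $i$ attach 14 edges $(i,j)$, each a copy of $[0,\pi/2]$ starting at $i$. The edge $(j,j)$ ends at vertex $j+1$. All other edges end at new leaves. Label the point $x$ at position $s$ on edge $(i,j)$ by $S(x)=S_{ij}(s)$. These labels agree at the vertices.

A layer starts with the generator $\mathrm i\sigma_1^x$, followed by all $\mathbb 1\otimes B$. The remaining generators follow a depth-first tour of the tree, beginning and ending at the root:

- Going out along edge $(i,j)$, apply $S_{ij}(s_p)\otimes B_{jp}$ for even $p$, in increasing order.
- Coming back, apply those with odd $p$, in decreasing order.
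- At each visit to vertex $i$, apply at least one unused generator $S_i\otimes B$ with plain $B$, using them all by the last visit.

The last rule can be met because each vertex is visited 15 times and has at least 15 such generators available. The tour has at most $15M$ gates. Consecutive gates lie on a common edge, at distance at most $\pi/(q+1)\le\pi/4$.

**The averaged tour.** By Eq. (7), averaging a gate at $x$ sends $A\otimes\mathbb 1$ to $\mathcal E_x(A)\otimes\mathbb 1$, where

$$\mathcal E_x(A)=\tfrac12\big(A+S(x)AS(x)\big).$$

Start with $A_1=YI$ or $A_1=ZI$ at the root, and extend it over the tree as follows. Given the value $A_i$ at vertex $i$, define on edge $(i,j)$

$$A(s)=\begin{cases}R_j(s)A_iR_j(s)^\dagger&\text{if }J_j\text{ anticommutes with }S_i,\\ A_i&\text{otherwise.}\end{cases}$$

By induction, each $A_i$ is a signed Pauli string, and $A(x)$ commutes with $S(x)$ everywhere.

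The function $A$ is constant on an edge unless $J_j$ anticommutes with both $S_i$ and $A_i$. In that case

$$A(s)=\cos(s-s')\,A(s')+\sin(s-s')\,J_jA(s'),$$

and the last term anticommutes with $S_{ij}(s')$. Thus, for points $x,y$ on a common edge at distance $\tau$, the operator $\mathcal E_y(A(x))$ equals either $A(y)$ or $\cos\tau\,A(y)$.

In the Heisenberg picture the tour is traversed backwards, and it again begins and ends at the root. Averaging all gates of a layer except the first therefore maps $\sigma_1^y\mapsto\lambda_y\sigma_1^y$ and $\sigma_1^z\mapsto\lambda_z\sigma_1^z$, where

$$\lambda_y,\lambda_z\ge\lambda:=\cos^{15M}\!\Big(\frac\pi{q+1}\Big)\ge\exp\Big(-\frac{6000\pi^2}M\Big).$$

Here we used $\cos\tau\ge e^{-\tau^2}$ for $0\le\tau\le\pi/4$.

**The gradient.** Write $\theta_l=\theta_{(l,1)}$ and average $f$ over all other angles. In the plane with basis $(\sigma_1^z,\sigma_1^y)$, the first gate acts by a rotation

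$$\mathcal R(\theta)=e^{2\mathrm i\theta}ww^\dagger+e^{-2\mathrm i\theta}\bar w\bar w^\dagger,\qquad|w_1|=|w_2|=2^{-1/2}.$$

With $\Lambda=\mathrm{diag}(\lambda_z,\lambda_y)$, the averaged cost is the $(1,1)$ entry of $\mathcal R(\theta_1)\Lambda\cdots\mathcal R(\theta_L)\Lambda$. The Fourier coefficients of $f$ at $e^{\pm2\mathrm i(\theta_1+\dots+\theta_L)}$ are therefore both

$$\tfrac12\lambda_z\Big(\frac{\lambda_y+\lambda_z}2\Big)^{L-1}\ge\tfrac12\lambda^L .$$

Differentiating in $\theta_l$ multiplies them by $\pm2\mathrm i$. Parseval's identity gives $\mathrm{Var}[\partial_{(l,1)}f]\ge2\lambda^{2L}$. Since $M>d/16$, the theorem follows. ∎

### E. Proof of Theorem II.6

Normalize the basis in the Killing norm. Let $W$ be the complement of the invariant vectors in the complexification of $\mathfrak g\otimes\mathfrak g$. We first make the random-order gap of Refs. [1, 4] explicit.

The structure constants satisfy $\sum_{j,k}f_{jkl}f_{jkm}=\delta_{lm}$. For a unit vector $v$ in a nontrivial irreducible representation, this gives

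$$c=\sum_{j,k}\|[X_j,X_k]v\|^2\le4\sum_{j,k}\|X_jX_kv\|^2=4c^2,$$

so $c\ge1/4$. On $W$ we have $\|X_k\|^2\le4/r_{\rm K}$, and hence $Q_k\succeq r_{\rm K}X_k^2/4$. Therefore $\sum_kQ_k\succeq\gamma:=r_{\rm K}/16$ on $W$.

We use the matrix Chernoff bound for sampling without replacement [17, Theorem 2.2], in the following form. Suppose a fixed number of matrices is sampled uniformly from a finite family of $D\times D$ matrices between $0$ and $\mathbb 1$, and the expected sum has least eigenvalue $\mu$. Then the sum has least eigenvalue at most $\mu/2$ with probability at most $De^{-\mu/8}$.

Let $\mathcal F_j$ be the event that $\sum Q_k\succeq\gamma/4$, where the sum runs over the generators not among the first $j$. These events decrease with $j$, and $\mathcal F_j$ is determined by the first $j$ generators. For $j_0=\lfloor d/2\rfloor$, the event $\mathcal F_{j_0}$ fails with probability at most $d^2e^{-\gamma/16}$.

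Let $T_j$ be the product of the first $j$ projectors on $W$. The next generator is uniform among the remaining ones, so

$$\mathbb E\big[\|T_{j+1}\|_{\rm F}^2\,1_{\mathcal F_{j+1}}\big]\le\Big(1-\frac\gamma{4d}\Big)\,\mathbb E\big[\|T_j\|_{\rm F}^2\,1_{\mathcal F_j}\big].$$

Since $j_0\ge d/3$ and $\|T|_W\|_{\rm op}\le\min(1,\|T_{j_0}\|_{\rm F})$,

$$\mathbb E\,\|T|_W\|_{\rm op}^2\le d^2e^{-\gamma/12}+d^2e^{-\gamma/16}\le2d^2e^{-r_{\rm K}/256}.$$

Apply Lemma IV.1 with $L_0=1$ and take $\eta=2d^2\|T|_W\|_{\rm op}$. ∎

### F. Proof of Theorem II.7

**Upper bound.** Work in a nontrivial irreducible representation of $\mathrm{SU}(n)$. Let $\mathcal D(v)=\sum_k\|Q_kv\|^2$, summed over the Givens generators. We first show that

$$\mathcal D(v)\ge\frac n{200}\|v\|^2.\tag{9}$$

Maslen [16] proved that Kac's walk on $\mathrm{SO}(n)$, for $n\ge3$, has spectral gap $(n+2)/(2n(n-1))$. Equivalently, in any unitary representation of $\mathrm{SO}(n)$, the sum of the $Q_k$ over coordinate-plane rotations is at least $(n+2)/4$ on the complement of the invariant vectors.

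Apply this to $K_0=\mathrm{SO}(n)$ and to its conjugate $K_1$ by $\mathrm{diag}(1,\mathrm i,1,\mathrm i,\dots)$. The plane rotations of $K_0$ are generated by the $Y^{(ij)}$. Those of $K_1$ are generated by $X^{(ij)}$ for odd $j-i$ and by $Y^{(ij)}$ otherwise. Thus

$$\|gv-v\|\le4\sqrt{\mathcal D(v)/n}\qquad(g\in K_0\cup K_1).$$

By the Cartan decomposition, every element of $\mathrm{SU}(n)$ is a diagonal element multiplied on both sides by elements of $K_0$. A diagonal element is a product of two factors, generated by the $Z^{(i,i+1)}$ with $i$ odd and with $i$ even. Real rotations by $\pi/4$ in disjoint planes conjugate each factor into $K_1$.

Hence $\mathrm{SU}(n)=K_0K_1K_0K_1K_0$, and $\|gv-v\|^2\le400\,\mathcal D(v)/n$ for all $g$. The Haar average of the left side is $2\|v\|^2$, which proves Eq. (9).

Now fix any order. Let $\|v_0\|=1$, $w=Tv_0$ and $D=1-\|w\|^2$. For any projector $R$,

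$$\|Rv_l\|\le\|Rv_{l-1}\|+\|\delta_l\|,\tag{10}$$

and the last term can be omitted if $R$ commutes with $P_l$.

For a Givens generator $k$ on the pair $\{i,j\}$, let $s_k$ be the sum of $\|\delta_l\|$ over Givens generators whose pair meets $\{i,j\}$. There are fewer than $4n$ of them. We claim that

$$\|Q_kw\|\le6\big(s_k+\sqrt D\big).\tag{11}$$

We have $Q_kv_k=0$. If every later diagonal generator commutes with $H_k$, Eq. (10) gives $\|Q_kw\|\le s_k$.

Otherwise, let $z>k$ be the first diagonal generator that does not, and put $b=\|Q_kv_z\|$. By Eq. (10), $b$ is at most $\|\delta_z\|\le\sqrt D$ plus the part of $s_k$ from steps before $z$.

The vector $v_z$ is fixed by $e^{\theta H_z}$, whose adjoint action rotates $X^{(ij)}$ into $Y^{(ij)}$. It is therefore at distance $b$ from the kernels of both generators. By the Euler decomposition, every element of the subgroup $\mathrm{SU}(2)_{ij}$ moves $v_z$ by at most $6b$.

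Let $R$ project onto the complement of the $\mathrm{SU}(2)_{ij}$-invariant vectors. Then $\|Rv_z\|\le6b$ and $Q_k\preceq R$. The diagonal torus normalizes $\mathrm{SU}(2)_{ij}$, so $R$ commutes with the projectors of *all* diagonal generators. It also commutes with those of disjoint pairs. Applying Eq. (10) to $R$ for the remaining steps proves Eq. (11).

Cauchy–Schwarz and Eq. (6) give $\sum_ks_k^2\le16n^2D$. Combining this with Eqs. (9) and (11),

$$\frac n{200}\|w\|^2\le\mathcal D(w)\le72\,(16n^2+n^2)\,(1-\|w\|^2).$$

Thus $\|w\|\le e^{-c_0/n}$ for an absolute $c_0>0$.

**Lower bound.** In the adjoint representation, averaging either Givens gate on $(i,j)$ replaces entries $i$ and $j$ of a diagonal matrix by their mean. Diagonal gates have no effect on such a matrix. Let $\mathcal A:\mathbb R^n\to\mathbb R^n$ be the resulting map for a lexicographic layer. It preserves coordinate sums and coordinatewise inequalities.

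**Lemma IV.2.** *Suppose the real numbers $F(i,j)$ satisfy*

$$2F(i,j)=F(i-1,j)+F(i,j-1)\quad(1\le i<j\le n),$$
$$F(i-1,i)\le F(i,i)\quad(1\le i\le n).$$

*If $x_j=F(0,j)$ for all $j$, then $(\mathcal Ax)_i\le F(i,n)$ for all $i$. Equality holds if the second condition always holds with equality.*

*Proof.* We use induction along the layer. Just before pair $(i,j)$ is averaged, entry $j$ is at most $F(i-1,j)$ and entry $i$ is at most $F(i,j-1)$. For $j=i+1$, the latter bound uses the second condition. Afterwards both entries are at most $F(i,j)$.

Entry $i<n$ is last changed at $(i,n)$. Entry $n$ ends at most $F(n-1,n)\le F(n,n)$. In the equality case, every step is an equality. ∎

Take $\alpha=\pi/n$ and $F(i,j)=(\cos\alpha)^{i+j}\cos((j-i)\alpha)$. Both conditions hold with equality. The nonzero vector $x_j=(\cos\alpha)^j\cos(j\alpha)$ therefore satisfies

$$\mathcal Ax=-\cos^n(\pi/n)\,x .$$

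The eigenvalue differs from $1$, so the entries of $x$ sum to zero. Hence $\mathrm i\,\mathrm{diag}(x)$ lies in $\mathfrak{su}(n)$ and is annihilated by $T_*$. ∎

### G. Proof of Theorem II.8

Let $\beta=1/(2L)$ and $\chi=\cosh\beta$, and set

$$a_j=\chi^j\cosh(j\beta),\qquad b_j=\chi^j\cosh((n-j)\beta).$$

Both $\chi^{i+j}\cosh((j-i)\beta)$ and $\chi^{i+j}\cosh((n-j+i)\beta)$ satisfy the hypotheses of Lemma IV.2. It follows that

$$\mathcal Aa\le\chi^nb,\qquad\mathcal Ab\le\chi^na.\tag{12}$$

The one-particle density matrix evolves by conjugation with the $n\times n$ gates and is initially diagonal. The mean occupations therefore evolve by $\mathcal A$, and so do the mean hole densities. Initially the hole vector is at most $a/\cosh(n\beta/2)$, and the occupation vector is at most $b/\cosh(n\beta/2)$.

For given angles, let $p_j\in[0,1]$ be the final hole density at site $j$ if $L$ is even, and the final occupation if $L$ is odd. For $j=1,2$ we have $a_j\le\cosh^2(\frac12)\cosh1<2$. Equation (12) then gives

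$$\mathbb E\,p_j\le\frac{\chi^{nL}a_j}{\cosh(n\beta/2)}\le4e^{nL\beta^2/2-n\beta/2}=4e^{-n/(8L)} .$$

The cost is $f=\pm(p_1-p_2)/2$. Hence $\mathbb Ef^2\le\frac14\mathbb E(p_1+p_2)\le2e^{-n/(8L)}$.

As a function of $\theta_{(l,k)}$, the cost is a trigonometric polynomial with frequencies at most $\|\mathrm{ad}_{H_k}\|_{\rm op}\le n/2$. Parseval's identity gives

$$\mathrm{Var}[\partial_{(l,k)}f]\le\frac{n^2}4\,\mathbb Ef^2\le n^2e^{-n/(8L)}.\qquad∎$$

### H. Proof of Proposition II.9

We use the standard description of the Coxeter plane in the Cartan subalgebra [18, §§3.17–3.18]. The root hyperplanes meet this plane in $h$ lines, spaced by the angle $\pi/h$. The positive roots whose hyperplanes contain a given line are mutually orthogonal. The product $s$ of their reflections preserves the plane and acts on it as the reflection in that line.

On the Cartan subalgebra, averaging either gate associated with $\alpha$ projects onto $\ker\alpha$. Averaging all gates associated with one line therefore gives $(1+s)/2$, which projects the plane onto that line.

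Group the generators by line, take the lines in angular order, and put the Cartan generators last. A vector on the last line is then an eigenvector of $T$ with eigenvalue of modulus $\cos^h(\pi/h)$. It is annihilated by $T_*$ because $\mathfrak g$ is simple. ∎
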